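\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{On the Statistical Price of the Transfer Principle in the Measurement of Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Top shares and Gini coefficients are erratic under fat tails, while a fitted tail exponent is not. We trace the gap to the Pigou--Dalton transfer principle and compute its size. Call an \emph{index} any scale-free statistic of an i.i.d.\ sample that obeys the principle, with no smoothness required. For Pareto samples of any size, every index is dominated as an estimator, at all exponents simultaneously, by a (possibly randomized) nondecreasing function of the ratio of the mean to the minimum. In a general one-parameter model, differentiable in quadratic mean at a positive $C^1$ density with finite information for scale, the Fisher information must be replaced by the squared length of the projection of the score on a cone of convex functions. This bound is sharp, and the cone reduces to zero exactly when the variance is infinite. Finally, for Pareto exponents $1<\alpha<2$, if the principle is waived for the $k$ richest of $n$ individuals, with $k\to\infty$ and $k/n\to0$, the best local accuracy is an explicit constant times $n^{-1/2}(n/k)^{1/\alpha-1/2}$, and we give an estimator that attains it.
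\end{abstract}

\section{Introduction}

In 1920 Hugh Dalton, following Pigou, asked that a measure of inequality should register any passage of money from a poorer person to a richer one \cite{dalton}. This \emph{transfer principle} became the basic axiom of the subject. The Gini, Theil and Atkinson measures obey it, and so does, in the weak form used here, the share $\kappa_q$ of the top fraction $q$.

Taleb and Douady \cite{td} drew attention to how poorly the last of these is measured under fat tails. For a Pareto law with exponent $\alpha=1.1$, their samples of size $10^8$ give an average top centile share of $0.61$, against a true value of $0.66$. They recommend fitting the exponent and deducing the share from it. The same advice is given for the Gini coefficient in \cite{ftc}.

The remedy gives up the axiom. The maximum likelihood estimate of $1/\alpha$ is the average of $\log(x_i/\min_j x_j)$. When the fortunes $(1,3,3)$ become $(1,2,4)$, the fitted top centile share \emph{falls} from $29\%$ to $24\%$. Can a better statistic keep both the axiom and the accuracy? If not, how much of one must be paid for the other?

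For $x\in(0,\infty)^n$ let $x_{[1]}\ge\dots\ge x_{[n]}$ be the ordered entries. Write $x\preceq y$ if
\[
\frac{x_{[1]}+\dots+x_{[j]}}{x_1+\dots+x_n}\le\frac{y_{[1]}+\dots+y_{[j]}}{y_1+\dots+y_n}\qquad\text{for all } j .
\]
An \emph{index} is a measurable real function $T$ such that $x\preceq y$ implies $T(x)\le T(y)$. This is equivalent to symmetry, scale invariance and the transfer principle taken together \cite{moa}. An index may depend on $n$, on the assumed model and on an independent randomization, and it may be discontinuous. Bias corrections and monotone transformations of the usual measures are therefore included.

All samples are i.i.d. We measure the ability of indices to detect a rise in inequality from $F$ to $G$ by
\[
D_n(F,G)=\sup_{T,\,c}\ \big[\PP_G(T>c)-\PP_F(T>c)\big],
\]
where $T$ runs over the indices of a sample of size $n$. Without the restriction on $T$ this would be the total variation distance. The quantity also limits estimation.

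\begin{proposition}\label{grid}
Let $\theta_j=\theta_0+j\Delta$ for $0\le j\le J$, with $\Delta>0$, and let $\PP_j$ denote sampling from $F_{\theta_j}$. Every index satisfies
\[
\min_j\PP_j\big(|T-\theta_j|<\Delta/2\big)\le\frac1{J+1}+\max_{j<J}D_n(F_{\theta_j},F_{\theta_{j+1}}).
\]
\end{proposition}

\begin{proof}
Put $c_j=\theta_0+(j-\frac12)\Delta$. The $j$-th probability is at most $\PP_j(T>c_j)-\PP_j(T>c_{j+1})$. The sum of these bounds is at most $1+\sum_{j=1}^J[\PP_j(T>c_j)-\PP_{j-1}(T>c_j)]$.
\end{proof}

We determine $D_n$ in three settings. Section II treats Pareto samples exactly, for every $n$. Section III gives the local asymptotic answer for general smooth models. Section IV returns to Pareto laws with $1<\alpha<2$ and finds what is gained by exempting the richest from the principle. The closest earlier result is that of Cowell and Victoria-Feser \cite{cvf96}, who showed that standard families of measures obeying the principle have unbounded influence functions. We compare it and other work with ours in Section V.

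\section{Estimation by Indices For Pareto Distributions}

Let $P_\gamma$ be the law of $U^{-\gamma}$, with $U$ uniform on $(0,1)$. Its tail exponent is $\alpha=1/\gamma$, and a larger $\gamma$ means more inequality. Since indices ignore scale, nothing is lost by placing the lower end at $1$. For $\gamma<1$ the mean is $\mu=1/(1-\gamma)$ and $\kappa_q=q^{1-\gamma}$. Throughout this section $n\ge2$ and
\[
R=\frac{X_1+\dots+X_n}{\min_iX_i}.
\]
This is an index. Conditioning on the minimum shows that $R-1$ is distributed as a sum of $n-1$ independent $P_\gamma$ variables.

\subsection{A Reversal}

A more unequal Pareto law produces stochastically more unequal samples, as is well known \cite{mop}. Once $R$ is given, the opposite holds.

\begin{lemma}\label{rev}
There are a random element $\omega$ and a measurable map $p(\gamma,r,\omega)$, defined for $\gamma>0$ and $r>n$, with two properties. First, $p(\gamma,r,\omega)$ has the conditional law, given $R=r$, of the ordered shares of a $P_\gamma$ sample. Second,
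\[
p(\gamma',r',\omega)\preceq p(\gamma,r,\omega)\qquad\text{whenever }\gamma'\ge\gamma\text{ and }r'\le r .
\]
\end{lemma}

\begin{proof}
By R\'enyi's representation \cite{renyi}, the ratios $E_j=X_{[j]}/X_{[j+1]}$ are independent, with $\PP(E_j>t)=t^{-j\alpha}$ for $t\ge1$. Put $R_j=(X_{[1]}+\dots+X_{[j]})/X_{[j]}$.\footnote{These ratios are also used for stable subordinators by Pitman and Yor \cite{py}. Monotonicity given a sum, for log-concave laws and the coordinatewise order, goes back to Efron \cite{efron}.} Then $R_1=1$, $R_n=R$ and $R_{j+1}=1+R_jE_j$. So $(R_j)$ is a Markov chain, with transition density $j\alpha R_j^{j\alpha}(z-1)^{-j\alpha-1}$ on $z\ge R_j+1$. The share of the $j$ richest is
\begin{equation}\label{share}
\prod_{i=j+1}^n\big(1-1/R_i\big),
\end{equation}
which is nondecreasing in every $R_i$.

Let $\rho_j=R_j-j$. Given $R=r$, the vector $(\rho_2,\dots,\rho_{n-1})$ lives on $0\le\rho_2\le\dots\le\rho_{n-1}\le\rho_n=r-n$. Its density there is proportional to $\prod_{j=2}^{n-1}w_j(\rho_j)$, where
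\[
w_j(t)=\frac1{t+j-1}\left[\frac{(t+j)^j}{(t+j-1)^{j-1}}\right]^{\alpha}.
\]
The bracket has logarithmic derivative $t/((t+j)(t+j-1))\ge0$.

Define $v_2=w_2$ and $v_j(t)=w_j(t)\int_0^tv_{j-1}$. Given $\rho_{j+1},\dots,\rho_n$, the variable $\rho_j$ has density proportional to $v_j$ on $[0,\rho_{j+1}]$. For $\alpha>\alpha'$ the ratio $v_j^{(\alpha)}/v_j^{(\alpha')}$ is nondecreasing. This follows by induction, because it is true of $w_j$, and two positive functions with a nondecreasing ratio have primitives from $0$ with a nondecreasing ratio.

Hence each conditional quantile of $\rho_j$ is nondecreasing both in $\alpha$ and in $\rho_{j+1}$. Generate $\rho_{n-1},\dots,\rho_2$ in turn from these quantiles, using a vector $\omega$ of independent uniforms. Every $R_j$ is then nondecreasing in $\alpha$ and in $r$, and \eqref{share} concludes.
\end{proof}

\subsection{Only the Mean Survives}

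\begin{theorem}\label{exact}
Let $T$ be an index of a Pareto sample of size $n\ge2$.

(i) Let $\theta=\theta(\gamma)$ be continuous and strictly increasing on an open interval of values of $\gamma$, for instance $\theta=\kappa_q$ on $(0,1)$. There is an estimator $\widetilde T=\tilde t(R,\omega)$, nondecreasing in $R$ and with $\omega$ independent of the sample, that has the following property. For every $\gamma$ in the interval, $T$ and $\widetilde T$ can be coupled under $P_\gamma$ so that $\widetilde T$ lies between $\theta(\gamma)$ and $T$.

(ii) For $0<\gamma<\gamma'$,
\begin{equation}\label{kolm}
D_n(P_\gamma,P_{\gamma'})=\sup_r\big[\PP_{\gamma'}(R>r)-\PP_\gamma(R>r)\big].
\end{equation}
\end{theorem}

Thus $\widetilde T$ is itself an index, and it is at least as good as $T$ at every exponent, for every loss that grows as the estimate moves away from the truth on either side. If $\theta$ is bounded and the loss is convex, the randomization can be averaged out. In other words, $R$ does for indices what a sufficient statistic does for arbitrary procedures, although it is not sufficient. An index can make no better use of Pareto data than to add them up.

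\begin{proof}
(i) Use $\theta$ as the parameter, with range an open interval $\Theta$. Put $t(\theta,r,\omega)=T(p(\gamma,r,\omega))$, including in $\omega$ any randomization of $T$. By Lemma~\ref{rev}, $t$ is nonincreasing in $\theta$ and nondecreasing in $r$. When $\theta$ is the true value, $t(\theta,R,\omega)$ has the law of $T$. Define\footnote{The construction is in the spirit of the monotone procedures of Karlin and Rubin \cite{kr}, but no monotone likelihood ratio of $R$ is used.}
\[
\tilde t(r,\omega)=\sup\{\theta\in\Theta:\ t(\theta,r,\omega)\ge\theta\},
\]
with $\sup\emptyset=\inf\Theta$. The set is an initial segment of $\Theta$. So the supremum can be taken over the rationals, and $\tilde t$ is measurable. It is nondecreasing in $r$.

Fix $r$, $\omega$ and $\theta$. If $\tilde t>\theta$, then $t(\theta)\ge t(\theta')\ge\theta'$ for all $\theta'\in(\theta,\tilde t)$, whence $t(\theta)\ge\tilde t$. If $\tilde t<\theta$, then $t(\theta)\le t(\theta')<\theta'$ for all $\theta'\in(\tilde t,\theta)$, whence $t(\theta)\le\tilde t$. In both cases $\tilde t$ lies between $\theta$ and $t(\theta)$, as required.

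(ii) Fix $c$ and let $\varphi(r)=\PP\big(T(p(\gamma,r,\omega))>c\big)$. By Lemma~\ref{rev}, $\varphi$ is nondecreasing, and
\begin{equation}\label{phi}
\PP_\gamma(T>c)=\E_\gamma\varphi(R),\qquad \PP_{\gamma'}(T>c)\le\E_{\gamma'}\varphi(R).
\end{equation}
A nondecreasing function with values in $[0,1]$ is a mixture of indicators of half-lines and of constants. This gives ``$\le$'' in \eqref{kolm}, and the choice $T=R$ gives equality.
\end{proof}

The proof of (i) also covers laws that are Pareto only beyond a fixed cut-point, when the law and the mass below that point are fixed. Condition on the observations below the cut-point, and apply Lemma~\ref{rev} to the others with the cut-point appended as their minimum. Every index is then dominated by a randomized statistic that sees the tail only through its total.

\subsection{Rates and Mean Squared Error}

For $\gamma<1$ and $\Delta_n\downarrow0$, the law of large numbers gives
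\[
\sum_{i<n}\big(U_i^{-\gamma-\Delta_n}-U_i^{-\gamma}\big)=\frac{n\Delta_n}{(1-\gamma)^2}\,(1+o_P(1)).
\]
A small change of exponent therefore translates $R$, and \eqref{kolm} can be read off from the limit law of the sum.

For $1<\alpha<2$ the sum fluctuates on the scale $n^{1/\alpha}$, with a continuous stable limit. Hence $D_n(P_\gamma,P_{\gamma+\Delta_n})$ tends to $0$ if $\Delta_nn^{1-1/\alpha}\to0$, and to $1$ if $\Delta_nn^{1-1/\alpha}\to\infty$. At $\alpha=1.1$, halving the detectable change takes $2^{11}$ times more data, whatever the index.

For $\alpha>2$ the sum is asymptotically normal, with variance $\gamma^2/((1-\gamma)^2(1-2\gamma))$ per term. Since the Fisher information is $\gamma^{-2}$, the efficiency of the best index relative to maximum likelihood is $\alpha(\alpha-2)/(\alpha-1)^2$.

Taleb and Douady conjecture a bias of order $n^{1-\alpha}$ for the sample top share. The same order bounds the mean squared error of every consistent index, and the bound holds at each single exponent.

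\begin{corollary}\label{mse}
Let $T_n$ be indices that converge in probability to $\kappa_q$ under every Pareto law with finite mean. For each $1<\alpha<2$,
\[
\liminf_{n\to\infty}n^{\alpha-1}\,\E(T_n-\kappa_q)^2\ \ge\ \alpha\int_0^\infty\big(q^{1/(\mu+x)}-q^{1/\mu}\big)^2x^{-\alpha-1}\,dx .
\]
The index $T_n=q^{n/R}$ attains the bound for all these $\alpha$.
\end{corollary}

\begin{proof}
Let $\chi(m)=q^{1/m}$, so that $\kappa_q=\chi(\mu)$. We use the classical estimate \cite{heyde}
\begin{equation}\label{ld}
\PP_\gamma\big(R>n(\mu+x)\big)\sim n^{1-\alpha}x^{-\alpha}\qquad(x>0\text{ fixed}).
\end{equation}
Take $0<x<x'<x''$, let $P_{\gamma'}$ have mean $\mu+x'$, and apply \eqref{phi} with $c=\chi(\mu+x)$. Under $P_{\gamma'}$, both $T_n>c$ and $R\le n(\mu+x'')$ hold with probability tending to one. Hence $\varphi(n(\mu+x''))\to1$, and
\[
\PP_\gamma(T_n>c)\ge(1-o(1))\,\PP_\gamma\big(R>n(\mu+x'')\big).
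\]
Use \eqref{ld} and let $x''\downarrow x$. The lower bound follows from Fatou's lemma and an integration by parts, applied to
\[
\E(T_n-\kappa_q)^2\ge\int_0^\infty\PP_\gamma\big(T_n>\chi(\mu+x)\big)\,d\big(\chi(\mu+x)-\kappa_q\big)^2 .
\]

For $T_n=\chi(R/n)$, truncation at $nx$ and Chebyshev's inequality give $\PP_\gamma(|R/n-\mu|>x)\le Cn^{1-\alpha}x^{-\alpha}$ for all $x>0$. Deviations of fixed size below $\mu$ are exponentially unlikely, as the summands are positive. Since $\chi$ is bounded, increasing and Lipschitz on $[1,\infty)$, and $\alpha<2$, dominated convergence and \eqref{ld} give equality.
\end{proof}

\section{An Information Inequality For Inequality}

We now leave the Pareto family. Let $F$ have a density $f$ that is positive and $C^1$ on $(0,\infty)$, and whose score for scale
\[
s(x)=-1-xf'(x)/f(x)
\]
belongs to $L^2(F)$. Let $F_\theta$ be laws on $(0,\infty)$ with densities $f_\theta$, differentiable in quadratic mean at $F_0=F$ with score $g$:
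\[
\int\Big(\sqrt{f_\theta}-\sqrt f-\tfrac\theta2\,g\sqrt f\Big)^2dx=o(\theta^2).
\]
The lognormal, gamma, Lomax, Dagum and Singh--Maddala families all qualify. No moment or tail condition is imposed. Norms and inner products are those of $L^2(F)$. Put
\[
\mathcal C=\big\{\psi\in L^2(F):\ \psi\text{ is convex},\ \E\psi(X)=0,\ \langle\psi,s\rangle=0\big\}.
\]
Let $\Pi$ be the metric projection on this closed convex cone, and define the \emph{transfer information}
\[
I_{\rm tr}=\|\Pi g\|^2 .
\]
We write $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{general}
Under these assumptions, for all $h<h'$,
\[
\lim_{n\to\infty}D_n\big(F_{h/\sqrt n},F_{h'/\sqrt n}\big)=2\Phi\Big(\tfrac12(h'-h)\sqrt{I_{\rm tr}}\Big)-1 .
\]
Moreover $\mathcal C=\{0\}$ if and only if $\E X^2=\infty$.
\end{theorem}

This is the classical formula with $I_{\rm tr}$ in place of the Fisher information $\|g\|^2$. By Proposition~\ref{grid}, no sequence of indices is, locally uniformly, more concentrated around $\theta$ than a normal variable of variance $1/(nI_{\rm tr})$. When $I_{\rm tr}>0$, the proof constructs indices that come arbitrarily close. When the variance is infinite, $I_{\rm tr}=0$ for every score, so indices are asymptotically blind to all changes of order $n^{-1/2}$.

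Let $g^*$ be the component of $g$ orthogonal to $s$, so that $\|g^*\|^2$ is the information when the scale is unknown. Since $\Pi g=\Pi g^*$, \emph{the principle is free of cost exactly when $g^*$ is convex}. This is the case for a decrease in the gamma shape parameter, where $g^*$ is $-\log x$ plus an affine function. It is never the case for the lognormal dispersion, where $g^*$ is quadratic in $\log x$.\footnote{The efficient statistic there is the variance of logarithms, whose conflict with the transfer principle is studied in \cite{fo}. The theorem shows that no index matches its accuracy.}

\begin{proof}
\emph{Step 1: the cone.} We first show that every convex $\psi\in L^2(F)$ satisfies
\begin{equation}\label{ibp}
\E[X\psi'(X)]=\langle\psi,s\rangle .
\end{equation}
We have $(\psi xf)'=x\psi'f-\psi sf$ almost everywhere. As $\psi f$ is integrable, $\psi xf$ tends to zero along some sequence going to $0$ and some sequence going to $\infty$. Integrate from $1$ to the terms of each sequence. Near each end $\psi'$ has constant sign, so monotone convergence gives \eqref{ibp}. In particular $\E s(X)=0$.

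If $\E X^2=\infty$, a convex function in $L^2(F)$ cannot have positive slope anywhere. For $\psi\in\mathcal C$, \eqref{ibp} then forces $\psi'=0$, so $\psi=0$. If $\E X^2<\infty$, then $(x-1)_+$ minus a suitable affine function is a nonzero element of $\mathcal C$. This proves the last assertion.

In the space of centered functions of $L^2(F)$, consider the convex cone
\[
\mathcal K=\big\{V''/f+\beta s:\ V\in C_c^\infty(0,\infty),\ V\ge0,\ \beta\in\mathbb R\big\}.
\]
A centered $\psi$ has nonnegative inner product with all of $\mathcal K$ exactly when $\psi\perp s$ and $\psi''\ge0$ as a distribution, that is, when $\psi\in\mathcal C$. The polar cone of $\mathcal C$ is therefore the closure of $-\mathcal K$. Moreau's decomposition of a vector along a cone and its polar gives
\begin{equation}\label{dual}
\|\Pi g\|=\inf_{u\in\mathcal K}\|g+u\| .
\end{equation}

\emph{Step 2: a transformation that raises every index.} Fix $V$ and $\beta$ as above, and an interval $[x_0,x_1]\subset(0,\infty)$ containing the support of $V$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ below $x_0$ and to $1$ above $x_1$. For $\eta>0$ put
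\[
a(x)=-\frac{V'(x)}{xf(x)}+\beta+\eta\,\zeta(x),\qquad t=\frac{h'-h}{\sqrt n},\qquad X_i^*=X_ie^{ta(X_i)} .
\]
For large $n$ the map $x\mapsto xe^{ta(x)}$ is increasing. We claim that $(X_i)\preceq(X_i^*)$ with probability tending to one under $F$.

Let $a_t=(e^{ta}-1)/t$, which tends to $a$ uniformly. For $y\ge\min_iX_i$ let
\[
A_n(y)=\frac{\sum_{X_i\le y}X_i\,a_t(X_i)}{\sum_{X_i\le y}X_i}.
\]
The wealth of those below $y$ is multiplied by $1+tA_n(y)$. So the claim says that $A_n(y)\le A_n(\infty)$ for all $y$.

By the uniform law of large numbers, $A_n$ converges in probability, uniformly on $[x_0,2x_1]$, to
\[
A(y)=\beta+\frac{-V(y)+\eta\,\E[X\zeta(X);X\le y]}{\E[X;X\le y]} .
\]
Below $x_0$, $A_n$ is a constant tending to $\beta=A(x_0)$. Since $V\ge0$ and $\zeta$ is nondecreasing,
\[
\sup_{y\le x_1}A(y)=A(x_1)<A(2x_1)<\beta+\eta .
\]
Above $x_1$, $a_t$ is a constant tending to $\beta+\eta$. Thus, with probability tending to one, $A_n$ is nondecreasing on $[x_1,\infty)$ and $A_n(2x_1)>\sup_{y\le x_1}A_n(y)$. This proves the claim. By contiguity, the claim holds under $F_{h'/\sqrt n}$ as well.

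\emph{Step 3: the upper bound.} The family of laws of $Xe^{ta(X)}$, with $X\sim F_\theta$, is differentiable in quadratic mean at $(\theta,t)=(0,0)$. Its score is $(g,u)$, where
\[
u=as-xa'=V''/f+\beta s+\eta(\zeta s-x\zeta').
\]
To see this, pass to $y=\log x$. The root density $\rho$ of $\log X$ lies in the Sobolev space $H^1(\mathbb R)$, since $\rho'=-s\rho/2$. The change of variable $y\mapsto y+ta(e^y)$ acts on root densities by a unitary operator $W_t$, which tends strongly to the identity. For smooth compactly supported $\rho$,
\[
(W_t\rho-\rho)/t\to-a\,\partial_y\rho-\tfrac12(\partial_ya)\,\rho\qquad\text{in }L^2 .
\]
This extends to $H^1$ by the bound $\|W_t\rho-\rho\|_{L^2}\le C|t|\,\|\rho\|_{H^1}$. For our $\rho$ the limit is $u\rho/2$. Applying $W_t$ to the expansion of the root density of $F_\theta$ gives the stated score.

By local asymptotic normality \cite[Thm.~7.2]{vdv}, the transformed sample from $F_{h'/\sqrt n}$ has local direction $h'g+(h'-h)u$, while the sample from $F_{h/\sqrt n}$ has direction $hg$. Their total variation distance therefore tends to
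\[
2\Phi\big(\tfrac12(h'-h)\|g+u\|\big)-1 .
\]
By Step 2, the transformation does not lower any index, outside an event of vanishing probability that does not depend on the index. So the last display bounds $\limsup D_n$. Let $\eta\to0$, then minimize over $V$ and $\beta$ using \eqref{dual}.

\emph{Step 4: attainment.} We may assume $\psi=\Pi g\ne0$. Then $\E X^2<\infty$ by Step 1; write $\mu=\E X$. Let $\psi_j$ agree with $\psi$ on $[1/j,j]$ and continue along supporting lines outside. It is convex and Lipschitz. It lies between $\psi$ and a fixed affine function, so $\psi_j\to\psi$ in $L^2(F)$. By \eqref{ibp}, $b_j=\E[X\psi_j'(X)]\to0$.

With $\bar X$ the sample mean, the statistic
\[
T=\frac1n\sum_i\psi_j\big(\mu X_i/\bar X\big)
\]
is an index. The convex functions $\lambda\mapsto n^{-1}\sum_i\psi_j(\lambda X_i)$ converge pointwise to a function with derivative $b_j$ at $\lambda=1$. Their difference quotients between $1$ and $\mu/\bar X$ therefore tend to $b_j$ in probability. Hence, under $F$,
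\[
T-\E\psi_j(X)=\frac1n\sum_i\chi_j(X_i)+o_P(n^{-1/2}),\qquad
\chi_j(x)=\psi_j(x)-\E\psi_j(X)-b_j\frac{x-\mu}{\mu}.
\]
By Le Cam's third lemma \cite[Ex.~6.7]{vdv}, under $F_{h/\sqrt n}$ the variable $\sqrt n\,(T-\E\psi_j(X))$ tends in law to $N(h\langle\chi_j,g\rangle,\|\chi_j\|^2)$. As $j\to\infty$,
\[
\frac{\langle\chi_j,g\rangle}{\|\chi_j\|}\to\frac{\langle\psi,g\rangle}{\|\psi\|}=\sqrt{I_{\rm tr}} .
\]
A threshold halfway between the two limiting means gives the lower bound.
\end{proof}

\section{A Faster Rate Requires a Larger Exempt Group}

In practice the largest observations are often deleted, capped, or replaced by a fitted tail \cite{cvf07,peng}. The principle is then abandoned at the top and kept elsewhere.

Call $T$ a \emph{$k$-index} if it is measurable, symmetric and scale invariant, and if $T(x)\le T(y)$ whenever $x\preceq y$ and the two vectors have the same total and the same $k$ largest entries. Its dependence on those entries is unrestricted. An index computed after replacing the $k$ largest entries by any scale-equivariant function of them is a $k$-index. Let $D_n^k$ be defined as $D_n$, with $k$-indices in place of indices. Proposition~\ref{grid} holds for it with the same proof.

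For $B\ge1$ let $M(\gamma,B)$ be the mean of $P_\gamma$ conditioned on $[1,B]$, with $M(\gamma,1)=1$. Define
\begin{equation}\label{est}
\widehat\gamma_k=\sup\Big\{\gamma\in(0,1):\ M\Big(\gamma,\frac{X_{[k]}}{X_{[n]}}\Big)\le\frac1{n-k-1}\sum_{i=k+1}^{n-1}\frac{X_{[i]}}{X_{[n]}}\Big\},
\end{equation}
with $\sup\emptyset=0$. This estimator matches the mean of the observations lying between the poorest and the $k$-th richest.

\begin{theorem}\label{waiver}
Let $1<\alpha<2$ and $\gamma=1/\alpha$. Let $k\to\infty$ with $k/n\to0$, and put
\[
\varepsilon_n=\frac{(1-\gamma)^2}{\sqrt{2\gamma-1}}\ \frac1{\sqrt n}\Big(\frac nk\Big)^{\gamma-1/2}.
\]
For all $h<h'$,
\[
\lim_{n\to\infty}D_n^k\big(P_{\gamma+h\varepsilon_n},P_{\gamma+h'\varepsilon_n}\big)=2\Phi\big(\tfrac12(h'-h)\big)-1 .
\]
The statistic $\widehat\gamma_k$ is a $k$-index and attains this limit. Under $P_{\gamma+h\varepsilon_n}$, the variable $(\widehat\gamma_k-\gamma)/\varepsilon_n$ tends in law to $N(h,1)$.
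\end{theorem}

In other words, $\varepsilon_n$ is the smallest standard error for $\gamma$ that exempting $k$ people can buy. For $\kappa_q$ the corresponding figure is $\kappa_q\log(1/q)\,\varepsilon_n$. A $k$-index is also a $k'$-index for $k'\ge k$, so no exemption of $o(n)$ people restores the rate $n^{-1/2}$.

The idea of the proof is that a rise in $\gamma$ can be more than undone by transfers from the bulk to the people just below the exempt group. These transfers must balance exactly, which is the purpose of the next lemma.

\begin{lemma}\label{shift}
Let $p$ be a positive $C^1$ density on a compact interval, with variance $\sigma^2$. Let $d_m/(\sigma\sqrt m)\to z>0$. Two samples $x,x'$ of size $m$ from $p$ can be coupled so that, with probability at least $2\Phi(-z/2)-o(1)$,
\[
x_i'\ge x_i\ \text{ for all }i\qquad\text{and}\qquad\sum_i(x_i'-x_i)=d_m .
\]
\end{lemma}

\begin{proof}
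Let $\nu$ be the mean of $p$. Let $\tau$ be its Stein kernel \cite{stein}, the solution of $(\tau p)'=-(x-\nu)p$ that vanishes at both endpoints. It is $C^1$ and positive inside the interval, and $\int\tau p=\sigma^2$.

On the open cube consider the flow
\[
\dot x_i=\tau(x_i)/\Sigma,\qquad\Sigma=\sum_j\tau(x_j).
\]
It raises every coordinate, and raises the sum $S=\sum_ix_i$ at unit speed. Also $|\dot\Sigma|\le\|\tau'\|_\infty$. For large $m$, the flow started in $\Omega=\{\Sigma>m\sigma^2/2\}$ thus exists up to time $d_m$, and changes $\Sigma$ by $O(\sqrt m)$. It stays in the open cube because $\tau$ is Lipschitz and vanishes at the endpoints.

Let $\Psi$ be the map at time $d_m$. Put $J(x)=p^{\otimes m}(\Psi x)\det D\Psi(x)/p^{\otimes m}(x)$. Liouville's formula gives
\[
\log J=-\int_0^{d_m}\left[\frac{S+t-m\nu}{\Sigma(t)}+\frac{\sum_i(\tau\tau')(x_i(t))}{\Sigma(t)^2}\right]dt ,
\]
where $S$ is the initial sum. For a random starting point, $\PP(\Omega)\to1$ and $\Sigma(t)/(m\sigma^2)\to1$ in probability, uniformly in $t$. The second term contributes $O(m^{-1/2})$. By the central limit theorem, $\log J$ tends in law to $-zN-z^2/2$, with $N$ standard normal.

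The measure $\min(1,J)\mathbf 1_\Omega\,p^{\otimes m}$ and its image under $\Psi$ are both bounded above by $p^{\otimes m}$. So there is a coupling in which $x'=\Psi x$ with probability at least the mass of this measure. That mass tends to $\E\min(1,e^{-zN-z^2/2})=2\Phi(-z/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{waiver}]
Put $b=(n/k)^\gamma$. We use the relations
\begin{equation}\label{scales}
\frac{n\varepsilon_n}{(1-\gamma)^2}=b\sqrt{\frac k{2\gamma-1}},\qquad
k\varepsilon_n^2\log^2b=O\big((k/n)^{2-2\gamma}\log^2(n/k)\big)\to0 .
\end{equation}
We also use that $M$ is increasing in its first argument for $B>1$, and that
\begin{equation}\label{slope}
\partial_\gamma M(\gamma',B)=\gamma'^{-2}\,\mathrm{Cov}_{\gamma'}(X,\log X\mid X\le B)\to(1-\gamma)^{-2}
\end{equation}
as $(\gamma',B)\to(\gamma,\infty)$, by dominated convergence.

\emph{Upper bound.} Let $\gamma_0=\gamma+h\varepsilon_n$ and $\gamma_1=\gamma+h'\varepsilon_n$. Fix $0<\eta<1/2$ and put $\xi=\eta b$. Modify each $P_{\gamma_j}$ so that it coincides with $P_\gamma$ above $\xi$, keeping its conditional law below $\xi$.

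The mass above $\xi$ changes by a factor $1+O(\varepsilon_n\log b)$, and the exponent there by $O(\varepsilon_n)$. The squared Hellinger distance between the original and modified laws is therefore $O(\xi^{-\alpha}\varepsilon_n^2\log^2b)$. As $n\xi^{-\alpha}=k\eta^{-\alpha}$, \eqref{scales} shows that the laws of the samples change by $o(1)$ in total variation. It suffices to couple a modified $\gamma_0$ sample $X$ with a modified $\gamma_1$ sample $Y$.

Call an observation \emph{low} if it is below $\xi$, \emph{high} if it is above $(1-\eta)b$, and \emph{middle} otherwise. Give the two samples the same class labels and the same high values. The number of high values is $k(1-\eta)^{-\alpha}(1+o_P(1))$, so it exceeds $k$ with probability tending to one.

Couple the low values through their quantile functions
\[
Q_{\gamma'}(u)=\big(u+(1-u)\xi^{-1/\gamma'}\big)^{-\gamma'} .
\]
We have $0\le\partial_{\gamma'}Q_{\gamma'}(u)\le u^{-\gamma'}\log(1/u)$. The first inequality comes from the monotone likelihood ratio, and the second from differentiation. Hence $X_i\le Y_i$ for low values, and the variables $(Y_i-X_i)/\varepsilon_n$ are uniformly integrable. By the law of large numbers, \eqref{slope} and \eqref{scales},
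\[
\Delta=\sum_{\rm low}(Y_i-X_i)=(h'-h)\,b\sqrt{\frac k{2\gamma-1}}\ (1+o_P(1)).
\]

Divided by $b$, the $m$ middle values of either sample are i.i.d., with density proportional to $x^{-\alpha-1}$ on $[\eta,1-\eta]$. If $\sigma^2$ is the variance of this density, then $m\sigma^2/k$ tends in probability to
\[
v_\eta=\int_\eta^{1-\eta}\alpha x^{1-\alpha}dx-\frac{\big(\int_\eta^{1-\eta}\alpha x^{-\alpha}dx\big)^2}{\int_\eta^{1-\eta}\alpha x^{-\alpha-1}dx}.
\]
As $\eta\to0$ the second term is $O(\eta^{2-\alpha})$, so $v_\eta\to\alpha/(2-\alpha)=1/(2\gamma-1)$.

Apply Lemma~\ref{shift} conditionally on the labels and on the low and high values, with $d_m=\Delta/b$ and $z=(h'-h)/\sqrt{(2\gamma-1)v_\eta}$. With probability at least $2\Phi(-z/2)-o(1)$, the middle values satisfy $X_i\ge Y_i$ and $\sum_{\rm middle}(X_i-Y_i)=\Delta$.

On this event $X$ is obtained from $Y$ by lowering low values and raising middle ones, with the same total. So $Y\preceq X$. If in addition there are at least $k$ high values, the $k$ largest entries agree, and $T(Y)\le T(X)$ for every $k$-index. Therefore $\limsup D_n^k\le2\Phi(z/2)-1$. Now let $\eta\to0$.

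\emph{The estimator is a $k$-index.} Multiply the inequality in \eqref{est} by $X_{[n]}$. Its left side becomes the mean of the density proportional to $x^{-1/\gamma-1}$ on $[X_{[n]},X_{[k]}]$. Its right side becomes the average of $X_{[k+1]},\dots,X_{[n-1]}$. Moving up in the order $\preceq$, with the total and the $k$ largest entries fixed, cannot raise $X_{[n]}$. So the left side does not increase and the right side does not decrease. Hence $\widehat\gamma_k$ does not decrease.

\emph{Its limit law.} Under $P_{\gamma_0}$, the ratio $B=X_{[k]}/X_{[n]}$ satisfies $B/b\to1$ in probability, since $k\to\infty$ and $\varepsilon_n\log b\to0$. Given $X_{[k]}$ and $X_{[n]}$, the $n-k-1$ ratios in \eqref{est} are the order statistics of a sample from $P_{\gamma_0}$ conditioned on $[1,B]$. This law has mean $M(\gamma_0,B)$ and variance
\[
\sigma_B^2=(1+o_P(1))\,b^{2-\alpha}/(2\gamma-1).
\]
Since $B/(\sqrt n\,\sigma_B)=O_P(k^{-1/2})$, Lindeberg's theorem applies conditionally. The average in \eqref{est} therefore equals
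\[
M(\gamma_0,B)+(1-\gamma)^{-2}\varepsilon_nN_n,
\]
with $N_n$ asymptotically standard normal. Inverting $M$ by \eqref{slope} gives $\widehat\gamma_k=\gamma_0+\varepsilon_nN_n+o_P(\varepsilon_n)$. The same holds under $P_{\gamma_1}$, and a threshold at $(\gamma_0+\gamma_1)/2$ attains the bound.
\end{proof}

\section{Conclusion and the Choice of a Concentration Measure}

The instability reported in \cite{td} cannot be removed by a better index. Under Pareto tails with $1<\alpha<2$ it is shared by every statistic that obeys the transfer principle, even when the model is known exactly. Table~\ref{rates} summarizes the trade-off.

\begin{table}[h]
\centering
\caption{Order of the Smallest Detectable Change in $1/\alpha$ for Pareto Samples}
\label{rates}
\begin{tabular}{l|ccc}
Principle imposed on & $1<\alpha<2$ & $\alpha=1.1$ & $\alpha=1.5$\\ \hline
everyone & $n^{-(1-1/\alpha)}$ & $n^{-1/11}$ & $n^{-1/3}$\\
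all but the $k$ richest, $1\ll k\ll n$ & $n^{-(1-1/\alpha)}k^{-(1/\alpha-1/2)}$ & $n^{-1/11}k^{-9/22}$ & $n^{-1/3}k^{-1/6}$\\
no one & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$
\end{tabular}
\end{table}

\subsection{Earlier comparisons}

The influence function calculations of \cite{cvf96} concern the sensitivity of given functionals to contamination. The comparisons in \cite{td,ftc} set one direct estimator against one parametric estimator. Beare and Kaji \cite{bk} prove that under infinite variance there is no regular root-$n$ estimator of the Lorenz curve or of the Gini coefficient. Their model is nonparametric, and the obstruction comes from its size. In our models root-$n$ estimators exist, and it is the axiom that excludes them.

Aichele, Cialenco, Jelito and Pitera \cite{acjp} impose the axioms of coherent risk measures on estimators themselves, and observe that parametric plug-in rules violate them. A projection of the score on a cone appears in the work of Feng, Kao, Xu and Samworth \cite{fkxs} on the best convex $M$-estimator in linear regression. Their optimization is over losses, whereas Theorem~\ref{general} bounds arbitrary statistics subject only to an order. None of these works gives the accuracy attainable by the whole class of indices.

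\subsection{How Much of the Principle Should Be Kept?}

To describe a given population, an index is the natural tool. To infer the law that produced the population, one has to choose. With finite variance, $I_{\rm tr}/\|g^*\|^2$ is the fraction of the information that the principle leaves. With Pareto tails of infinite variance, Theorem~\ref{waiver} turns the number of fitted or discarded observations into a statement about both accuracy and ethics: it gives the least number of people whose transfers may have to be misjudged in order to reach a given standard error.

The scope of the results should be kept in mind. Theorems~\ref{general} and~\ref{waiver} are local and asymptotic. The lower bounds of Sections II and IV carry over to any model containing the Pareto family, but the estimators that attain them rely on that family being exact.

\begin{thebibliography}{99}

\bibitem{dalton} H.~Dalton, ``The measurement of the inequality of incomes,'' \emph{Economic Journal}, vol.~30, pp.~348--361, 1920.

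\bibitem{td} N.~N. Taleb and R.~Douady, ``On the super-additivity and estimation biases of quantile contributions,'' \emph{Physica A}, vol.~429, pp.~252--260, 2015; arXiv:1405.1791.

\bibitem{ftc} A.~Fontanari, N.~N. Taleb, and P.~Cirillo, ``Gini estimation under infinite variance,'' \emph{Physica A}, vol.~502, pp.~256--269, 2018.

\bibitem{moa} A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.

\bibitem{cvf96} F.~A. Cowell and M.-P. Victoria-Feser, ``Robustness properties of inequality measures,'' \emph{Econometrica}, vol.~64, pp.~77--101, 1996.

\bibitem{mop} A.~W. Marshall, I.~Olkin, and F.~Proschan, ``Monotonicity of ratios of means and other applications of majorization,'' in \emph{Inequalities}, O.~Shisha, Ed. Academic Press, 1967, pp.~177--190.

\bibitem{renyi} A.~R\'enyi, ``On the theory of order statistics,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~4, pp.~191--231, 1953.

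\bibitem{py} J.~Pitman and M.~Yor, ``The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator,'' \emph{Annals of Probability}, vol.~25, pp.~855--900, 1997.

\bibitem{efron} B.~Efron, ``Increasing properties of P\'olya frequency functions,'' \emph{Annals of Mathematical Statistics}, vol.~36, pp.~272--279, 1965.

\bibitem{kr} S.~Karlin and H.~Rubin, ``The theory of decision procedures for distributions with monotone likelihood ratio,'' \emph{Annals of Mathematical Statistics}, vol.~27, pp.~272--299, 1956.

\bibitem{heyde} C.~C. Heyde, ``On large deviation probabilities in the case of attraction to a non-normal stable law,'' \emph{Sankhy\=a A}, vol.~30, pp.~253--258, 1968.

\bibitem{fo} J.~E. Foster and E.~A. Ok, ``Lorenz dominance and the variance of logarithms,'' \emph{Econometrica}, vol.~67, pp.~901--907, 1999.

\bibitem{vdv} A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

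\bibitem{cvf07} F.~A. Cowell and M.-P. Victoria-Feser, ``Robust stochastic dominance: A semi-parametric approach,'' \emph{Journal of Economic Inequality}, vol.~5, pp.~21--37, 2007.

\bibitem{peng} L.~Peng, ``Estimating the mean of a heavy tailed distribution,'' \emph{Statistics \& Probability Letters}, vol.~52, pp.~255--264, 2001.

\bibitem{stein} C.~Stein, \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.

\bibitem{bk} B.~K. Beare and T.~Kaji, ``The integrated quantile process under heavy tails,'' arXiv:2612.17959, 2026.

\bibitem{acjp} M.~Aichele, I.~Cialenco, D.~Jelito, and M.~Pitera, ``Coherent estimation of risk measures,'' arXiv:2510.05809, 2025.

\bibitem{fkxs} O.~Y. Feng, Y.-C. Kao, M.~Xu, and R.~J. Samworth, ``Optimal convex $M$-estimation via score matching,'' arXiv:2403.16688, 2024.

\end{thebibliography}

\end{document}
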